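# Itemsets of Size Five Are Necessary and Sufficient for Maximum Entropy to Reconstruct Heavy, Disjoint Topics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When 0-1 data is generated by disjoint topics, pair frequencies already reveal the topics. We ask how much more is needed by the maximum entropy method, which receives exact itemset frequencies but is not told that there are topics. For independent disjoint topics of large weight, with all probabilities bounded away from 1, we determine its Kullback–Leibler error up to constant factors for every fixed itemset size. If the number and probabilities of the topics are fixed and their weights grow, the error vanishes exactly when the size is at least five. If the attribute probabilities are also bounded away from 0, the number of bounded-size itemsets needed for $m$ attributes is just above $(m\ln m)^2$. For a topic of fixed weight spread over increasingly rare attributes, an even size adds nothing in the limit to the preceding odd size. Finally, there are $k$-topic models with arbitrarily small overlap for which the required size is linear in $k$.

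**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Contingency table analysis; H.2.8 [Database Management]: Database Applications—*Data mining*

**General Terms:** Theory

## 1. INTRODUCTION

A large 0-1 table can be summarized locally, by the frequencies of some itemsets, or globally, by a probability distribution on the rows. The maximum entropy method turns the first kind of summary into the second: among all distributions with the given frequencies, it picks the one of largest entropy [13].

Bingham, Mannila and Seppänen [5] studied a global model in which hidden topics switch on groups of attributes. They showed that disjoint topics can be found from pair frequencies. They also report, without details, an experiment in which maximum entropy was applied to data from their model. It worked imperfectly, required about as much input as their pair-based probe algorithm, and deteriorated quickly when the frequency threshold was raised.

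This suggests a question that does not seem to have been studied. *Which itemsets must maximum entropy be given in order to reproduce a topic model?* One might answer "the pairs", since they determine the parameters. One might also answer "itemsets of all sizes", since the log-probability of a row has interactions of every order.

For disjoint topics of large weight, both answers are wrong. Consider one topic of fixed probability which produces $w$ ones on average when it is active. Suppose its attribute probabilities are bounded away from 1; they need not be equal. Given all itemsets of size at most $r$, the Kullback–Leibler error has the following order as $w\to\infty$ (Theorem 1).

| $r$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | … |
|---|---|---|---|---|---|
| error | $w$ | $\ln w$ | $(\ln w)^2/w^2$ | $(\ln w)^2/w^4$ | … |

The intuition is as follows. A topic is a product distribution with an extra spike at the empty row, and the method has to imitate this spike by a polynomial in the row length. The polynomial must fall steeply at length 0, be very flat at the typical length $w$, and not rise beyond it. After rescaling, this takes a simple zero at 0 and a zero of order four at $w$, five zeros in all.

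Four further results complete the picture.

* For one topic with $m$ attributes, whose probabilities are also bounded away from 0, the best $M$ itemsets of size at most five give an error of order $(m\ln m)^2/M$, for $(m\ln m)^2\lesssim M\le m^4$. Thus the method needs larger itemsets than pairs, but only logarithmically more of them (Theorem 2).
* If the weight stays fixed and the attributes become rare, sizes $2t+1$ and $2t+2$ have exactly the same limiting error. In particular, the method fitted to all pairs converges to the independence model (Theorem 3).
* Suppose a fixed number of disjoint topics have a fixed dependent law, under which every combination can occur. As the weights grow, sizes up to four still fail. From size five on, the method does as well in the limit as if it observed the topics themselves (Theorem 4).
* For every $\varepsilon>0$ there are families of $\varepsilon$-separable $k$-topic models for which sizes up to $k/4$ fail and size $8k+1$ succeeds (Theorem 5).

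Throughout, the frequencies are exact; we do not consider sampling error.

Section 2 defines the models and the method. Section 3 constructs approximations of a single topic. Section 4 proves matching lower bounds and derives the results for independent disjoint topics. Section 5 treats dependent and overlapping topics. We discuss related work in Section 6 and conclude in Section 7.

## 2. TOPIC MODELS AND MAXIMUM ENTROPY

We identify a row with the set $x\subseteq U$ of attributes that have value 1. In a *$k$-topic model* [5], topic $i$ is active with probability $s_i$, independently of the others. An active topic puts each attribute $A$ into the row independently with probability $q(i,A)$. We write $Z\in\{0,1\}^k$ for the indicator vector of the active topics and $P$ for the distribution of the row. Attributes that never occur are discarded.

The *weight* of topic $i$ is $w_i=\sum_A q(i,A)$. The model is *$\varepsilon$-separable* [5, 12] if there are disjoint sets $U_i$ with $\sum_{A\notin U_i}q(i,A)\le\varepsilon w_i$. In a *varying-probability* model, the vector $(s_i)$ is drawn afresh for each row from a finite set, so the coordinates of $Z$ may be dependent.

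Fix $\eta\in(0,1/2]$. We call a 0-separable model *regular* if $0<s_i\le1-\eta$ and $0<q(i,A)\le1-\eta$ for all $i$ and $A\in U_i$. Some such bound on $q$ is needed: an attribute with $q(i,A)=1$ reveals its topic, and then pairs suffice.

A *collection* is a family $F$ of itemsets that is closed under taking subsets and contains all singletons. Let $x^S$ be the indicator of $S\subseteq x$, and let $V_F$ be the linear span of the functions $x^S$, $S\in F$. The *frequency* of $S$ is $E_Px^S$. Let $\hat P_F$ be the distribution of largest entropy that gives every $S\in F$ the same frequency as $P$. Its *error* is
$$D_F=\mathrm{KL}(P\,\|\,\hat P_F).$$
When $F$ consists of all sets of size at most $r$, we write $\hat P_r$ and $D_r$.

We use the following standard facts [6], valid whenever $P$ has full support. The distribution $\hat P_F$ is the only one with the prescribed frequencies whose logarithm lies in $V_F$. For every distribution $Q$ with $\ln Q\in V_F$,
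$$\mathrm{KL}(P\|Q)=D_F+\mathrm{KL}(\hat P_F\|Q). \tag{1}$$
Also $D_F=H(\hat P_F)-H(P)$, where $H$ is entropy. So any such $Q$ bounds $D_F$ from above, and any distribution with the prescribed frequencies bounds it from below.

**LEMMA 1.** *For a regular model, $\hat P_F$ is the product of the maximum entropy distributions of the individual topics, taken with respect to $F_i=\{S\in F:S\subseteq U_i\}$. Hence $D_F$ is the sum of their errors.*

PROOF. The logarithm of this product lies in $V_F$. For $S\in F$ we have $S\cap U_i\in F_i$, and $P$ is a product over the sets $U_i$. So the product has the right frequency on $S$. □

Except in Sections 4.3 and 5.2, the symbols $c,C,w_0$ denote positive constants that depend only on $r$ and $\eta$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. The binary entropy function is $h$, and TV is total variation distance. We put
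$$\Phi(y)=e^y-1-y,\qquad \psi(y)=\min(y,y^2)\quad(y\ge0).$$
Then $\Phi(y)\ge\psi(|y|)/e$ for all $y$, and $\Phi(y)\le\psi(|y|)$ for $y\le0$.

## 3. APPROXIMATING A SINGLE TOPIC

In this section and in Section 4.1 there is one regular topic, with probability $s$, attribute probabilities $q_A$ and weight $w$. Thus
$$P=(1-s)\delta_\emptyset+s\mu,$$
where $\mu$ is the product distribution with probabilities $q_A$. Put
$$N=|x|,\qquad L=\ln(w/s),\qquad t=\lfloor (r-1)/2\rfloor,$$
so that $r$ is $2t+1$ or $2t+2$.

Define $B>0$ by $s\mu(\emptyset)e^B=P(\emptyset)$. Then $P(x)=s\mu(x)\exp(B\,1_{x=\emptyset})$. For a function $f$ of the row, let
$$J(f)=P(\emptyset)\,\Phi(f(\emptyset)-B)+s\,E_\mu[\Phi(f);\,x\ne\emptyset].$$

**LEMMA 2.** *We have $D_F=\min_{f\in V_F}J(f)$. If $Q=s\mu e^f$ is a probability distribution, then $\mathrm{KL}(P\|Q)=J(f)$.*

PROOF. Let $\Gamma=sE_\mu e^f$ and $Q=s\mu e^f/\Gamma$. Direct substitution gives $J(f)-\mathrm{KL}(P\|Q)=\Gamma-1-\ln\Gamma$. This is nonnegative and vanishes for $\Gamma=1$. Since $\ln\mu\in V_F$, the claim follows from (1). □

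The next lemma gives the polynomial described in the introduction.

**LEMMA 3.** *Let $r\ge3$, $w\ge w_0$, $\lambda=(2t+1)L$, and*
$$f=(1-N/w)^{2t}(B-\lambda N).$$
*Then $J(f)\le Cs\,\psi(w^{1-t}L)$ and $E_\mu[e^f;\,x\neq\emptyset]\le2$.*

PROOF. We have $f(\emptyset)=B$, so the first term of $J(f)$ vanishes. Since $-\ln\mu(\emptyset)\le w/\eta$, we have $B\le w/\eta+L$. Hence $B/\lambda\le w$ for $w\ge w_0$.

Where $f>0$, we have $N<B/\lambda\le w$, and so $f\le B-\lambda N$. Using $s\mu(\emptyset)e^B\le1$ we get
$$sE_\mu[e^f;\,x\ne\emptyset,f>0]\le\sum_{x\ne\emptyset}\prod_{A\in x}\frac{q_Ae^{-\lambda}}{1-q_A}\le\exp(we^{-\lambda}/\eta)-1\le Csw^{-2t}.$$
This proves the second claim. On this region $\Phi(f)\le e^f$, and $w^{-2t}\le\psi(w^{1-t}L)$, so its contribution to $J(f)$ is within the stated bound.

Where $f\le0$, we have $\Phi(f)\le\psi(|f|)$. Moreover $E_\mu\psi(|f|)\le\psi(\|f\|_2)$, with the norm taken under $\mu$. Now
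$$|f|\le CwL\,(1+N/w)\,|1-N/w|^{2t}.$$
Bernstein's inequality gives $E_\mu|N-w|^j\le C_jw^{j/2}$ for $w\geq1$. Therefore $\|f\|_2\le Cw^{1-t}L$. □

If the attributes are not rare, a small random sample of the terms of $f$ is enough. The sampling device is Maurey's [14].

**LEMMA 4.** *Let $r\ge5$ and $w\ge w_0$. Suppose there are $m$ attributes, all with $q_A\ge\eta$. If $(mL)^2\le M\le m^{2t}$, then some collection of at most $M$ sets of size at most $r$ has error at most $Cs(mL)^2/M$.*

PROOF. The function $f$ of Lemma 3 is a polynomial in $N/w$ with coefficients of absolute value at most $CwL$. The coefficients of $(N/w)^j$ in the basis $x^S$ are nonnegative and sum to $(m/w)^j\le\eta^{-j}$. Hence
$$f=B+\sum_{1\le|S|\le r}a_Sx^S,\qquad a:=\sum_S|a_S|\le CmL.$$
Draw $M'=\lfloor M/2^{r+1}\rfloor$ sets $S_1,\dots,S_{M'}$ independently, with probabilities $|a_S|/a$. Put
$$\tilde f=B+\frac a{M'}\sum_l\operatorname{sign}(a_{S_l})\,x^{S_l}.$$
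The drawn sets, their subsets and the singletons form a collection with at most $M$ members.

For each $x$ we have $E\tilde f(x)=f(x)$. Hoeffding's lemma gives $Ee^{\tilde f(x)}\le e^{f(x)+\sigma}$, where $\sigma=a^2/(2M')\le C(mL)^2/M\le C$. Since $\tilde f(\emptyset)=B$, Lemma 3 yields
$$EJ(\tilde f)\le J(f)+2s(e^\sigma-1)\le Cs\,\frac{(wL)^2}{w^{2t}}+Cs\,\frac{(mL)^2}M .$$
As $w\asymp m$ and $M\le m^{2t}$, the right side is at most $Cs(mL)^2/M$. Some draw attains this bound, and Lemma 2 applies. □

## 4. PROPERTIES OF THE MAXIMUM ENTROPY METHOD

### 4.1 Lower bounds for one topic

We now show that these constructions cannot be improved. Sizes one and two need a separate argument, and we begin with them.

**LEMMA 5.** *For $w\ge w_0$ we have $D_1\asymp D_2\asymp sw\ln(1/s)$.*

PROOF. Let $\mu_\tau$ be the product distribution with probabilities $\tau q_A$, for $0\le\tau\le T:=1+\eta/2$. By convexity,
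$$D_2\le D_1\le(1-s)\mathrm{KL}(\delta_\emptyset\|\mu_s)+s\,\mathrm{KL}(\mu\|\mu_s)\le sw/\eta+sw\ln(1/s).$$
This is the upper bound, since $\ln(1/s)\ge\eta$.

For the lower bound, put $\varphi(\tau)=\mathrm{KL}(\mu_\tau\|\hat P_2)\ge0$. The expectation of $\ln\hat P_2$ under $\mu_\tau$ is quadratic in $\tau$. So, up to a quadratic polynomial,
$$\varphi(\tau)=w\tau\ln\tau+\sum_A(1-\tau q_A)\ln(1-\tau q_A).$$
The third derivative of the sum is at most $4w/\eta^2$ on $[0,T]$.

Take the third divided difference at the points $0,a,1,T$, where $a<1/e$. For $\tau\ln\tau$ it equals the second divided difference of $\ln\tau$ at $a,1,T$, which is at most $(1-\ln(1/a))/2$. Hence there is $a_0=a_0(\eta)<1/e$ such that, for $a\le a_0$,
$$\varphi[0,a,1,T]\le-\tfrac14w\ln(1/a).$$
In the divided difference, $\varphi(a)$ and $\varphi(T)$ have positive coefficients. So we also have
$$\varphi[0,a,1,T]\ge-\varphi(0)/a-4\varphi(1)/\eta.$$
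Choosing $a=a_0s$ gives $(1-s)\varphi(0)+s\varphi(1)\ge csw\ln(e/s)$.

The left side exceeds $D_2$ by the mutual information between the row and the topic indicator. That information is at most $h(s)\le s\ln(e/s)$, which is negligible for $w\ge w_0$. □

For larger sizes, the argument rests on counting zeros.

**LEMMA 6.** *Let $\theta=1-\eta$. There is $\gamma=\gamma(t,\eta)>0$ with the following property. Suppose $G(u)=\sum_{j=0}^{2t+2}b_j(u-\theta)^j$ satisfies $\max_j|b_j|=1$, $G\le\gamma$ on $[0,1]$, and $G(0)\ge-\gamma$. Then $|b_j|\ge\gamma$ for some $j\le2t$.*

PROOF. Otherwise compactness gives a nonzero $G$ of degree at most $2t+2$ such that $G\le0$ on $[0,1]$, $G(0)=0$, and $G$ has a zero of order at least $2t+1$ at $\theta$. Since $G$ does not change sign at $\theta$, that order is even, and so at least $2t+2$. Then $G$ has at least $2t+3$ zeros, a contradiction. □

The next lemma applies to every log-linear distribution on $F$, however it was fitted.

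**LEMMA 7.** *Let $r\ge3$ and $w\ge w_0$. Let $F$ be a collection of sets of size at most $r$, and put*
$$\Delta=\frac{wL}{\sqrt{\min(|F|,\,w^{2t})}}.$$
*Every distribution $Q$ with $\ln Q\in V_F$ satisfies*
$$\mathrm{KL}(P\|Q)\ge cs\min(L,\psi(\Delta)),\qquad \mathrm{TV}(P,Q)\ge cs\min(1,\Delta).$$

PROOF. *Step 1: the empty row.* Suppose first that $Q(\emptyset)<1/(1+\sqrt{ws})$. Put $p=P(x\ne\emptyset)\le s$, so that $h(p)\le s\ln(e/s)\le2\sqrt s$. Looking only at whether the row is empty, and using concavity of the logarithm, we get
$$\mathrm{KL}(P\|Q)\ge\eta\ln(1+\sqrt{ws})-2\sqrt s\ge\sqrt s\,\bigl(\tfrac\eta2\ln w-2\bigr)\ge csL.$$
Also
$$\mathrm{TV}(P,Q)\ge1-s-\frac1{1+s\sqrt w}=s\Bigl(\frac1{s+w^{-1/2}}-1\Bigr)\ge\frac{\eta s}2.$$

So assume from now on that $Q(\emptyset)\ge1/(1+\sqrt{ws})$. Write $Q=s\mu e^f$ with $f\in V_F$, and put $d_A=f(\{A\})-f(\emptyset)$. Then
$$E_\mu e^f=1/s,\qquad f(\emptyset)\ge-w,\qquad\sum_Aq_Ae^{d_A}\le\frac{Q(x\ne\emptyset)}{Q(\emptyset)}\le\sqrt{ws}=we^{-L/2}. \tag{2}$$

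*Step 2: reduction to equal probabilities.* Let $\theta=1-\eta$. Form a random set $Y$ by including each $A$ independently with probability $q_A/\theta$. Let $\nu_Y$ be the law of the subset of $Y$ obtained by keeping each element with probability $\theta$. The average of $\nu_Y$ over $Y$ is $\mu$.

By (2) and the inequalities of Chebyshev and Markov, with probability at least $1/2$ the set $Y$ satisfies
$$w/2\le|Y|\le3w,\qquad E_{\nu_Y}e^f\le8/s,\qquad\sum_{A\in Y}e^{d_A}\le16we^{-L/2}. \tag{3}$$
Fix such a $Y$.

*Step 3: a polynomial in one variable.* Let $g(u)$ be the mean of $f$ when each element of $Y$ is kept with probability $u$. This is a polynomial of degree at most $r$; write it as $\sum_jb_j(u-\theta)^j$.

Every subset of $Y$ has $\nu_Y$-probability at least $\eta^{|Y|}$. So (3) gives $f\le\ln(8/s)+3w\ln(1/\eta)$ on these subsets. Thus
$$g\le C(w+L)\ \text{ on }[0,1],\qquad g(0)=f(\emptyset)\ge-w.$$
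On the other hand, Jensen's inequality and (3) give
$$g'(0)=\sum_{A\in Y}d_A\le|Y|\ln(32e^{-L/2})\le-wL/8.$$
Hence $b:=\max_j|b_j|\ge cwL$.

Since $L\ge\ln w$, the ratio $(w+L)/(wL)$ is as small as we like when $w_0$ is large. Lemma 6 therefore applies to $g/b$. We conclude that $|b_j|\ge cwL$ for some $j\le2t$.

*Step 4: $f$ is often far from zero.* On subsets of $Y$, expand $f=\sum_S\hat f(S)\chi_S$ in the orthonormal basis
$$\chi_S=\prod_{A\in S}\frac{x^{\{A\}}-\theta}{\sqrt{\theta\eta}}$$
of $L^2(\nu_Y)$. Since $F$ is closed under subsets, only sets $S\in F$ occur. We have $b_j=(\theta\eta)^{-j/2}\sum_{|S|=j}\hat f(S)$, and this sum has at most $\min(|F|,(3w)^{2t})$ nonzero terms. The Cauchy–Schwarz inequality gives $\|f\|_{L^2(\nu_Y)}\ge c\Delta$.

We now use hypercontractivity [11, Chapter 10]: a polynomial of degree at most $r$ in independent bits, each taking both values with probability at least $\eta$, satisfies $\|f\|_4\le C\|f\|_2$. The Paley–Zygmund inequality then gives $\nu_Y(|f|\ge c\Delta)\ge c$.

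Averaging over $Y$, and using $\mu(\emptyset)\le e^{-w}$, we obtain
$$\mu(|f|\ge c\Delta,\ x\ne\emptyset)\ge c.$$
Both claims follow, because $\mathrm{KL}(P\|Q)\ge sE_\mu[\Phi(f);\,x\ne\emptyset]$ and $2\,\mathrm{TV}(P,Q)\ge sE_\mu[|e^f-1|;\,x\ne\emptyset]$. □

### 4.2 Heavy topics

We can now determine the error for every size. The constants do not depend on the number of topics or attributes, and the topics may be arbitrarily rare.

**THEOREM 1.** *Consider a regular 0-separable model in which every weight is at least $w_0$. Then*
$$D_r\asymp\begin{cases}\sum_is_iw_i\ln(1/s_i),&r=1,2,\\[3pt]\sum_is_i\ln(w_i/s_i),&r=3,4,\\[3pt]\sum_is_i\,\psi\bigl(w_i^{1-t}\ln(w_i/s_i)\bigr),&r=2t+1,\ 2t+2,\quad t\ge2.\end{cases}$$
*For $r\le4$, moreover, $\mathrm{TV}(P,\hat P_r)\ge c\max_is_i$. In particular, if $k$ and the $s_i$ are fixed and all weights tend to infinity, then $D_r\to0$ if and only if $r\ge5$.*

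PROOF. By Lemma 1 it is enough to treat one topic. Lemma 5 covers $r\le2$. For $r\ge3$, Lemmas 2 and 3 give the upper bound. Lemma 7 gives the lower bound, since $\Delta\ge w^{1-t}L$ and $\psi(w^{1-t}L)\le L$. For $t=1$ we have $\psi(L)=L$.

For the claim on total variation, apply Lemma 7 with $r=4$ to the marginal on each $U_i$. □

This also locates the critical frequency threshold. Suppose all nonzero attribute probabilities equal a constant $q$, and let the method use the singletons and all sets of frequency at least a fixed $\sigma>0$. A set of $j$ attributes of topic $i$ has frequency $s_iq^j$. By Lemma 1 and Theorem 1, as the topics grow, the error tends to 0 if $\sigma\le q^5\min_is_i$, and to infinity otherwise.

Next we count the itemsets that are needed.

**THEOREM 2.** *Let $r\ge5$. Consider one regular topic of weight at least $w_0$, with $m$ attributes, all satisfying $q_A\ge\eta$. The least error of a collection of at most $M$ sets of size at most $r$ is*

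* *at least $cs$, if $M\le(mL)^2$;*
* *of order $s(mL)^2/M$, if $(mL)^2\le M\le m^{2t}$.*

PROOF. The upper bound is Lemma 4. For the lower bounds, use Lemma 7 and $\Delta\ge\eta mL/\sqrt M$. □

Now take a fixed number of such topics, with fixed probabilities, growing weights and $m$ attributes in total. Then $M$ sets of size at most $r$ can achieve vanishing error if and only if
$$M/(m\ln m)^2\to\infty.$$
For necessity, apply Theorem 2 to the largest topic. For sufficiency, divide the budget equally among the topics, and use Theorem 1 for any topic whose share exceeds the range of Theorem 2.

The probe algorithm of [5] reads about $m^2$ frequencies. So this threshold is in line with the experiment reported there, although an asymptotic theorem makes no prediction for that particular data set.

### 4.3 Light topics

In Theorem 1, an even size improves on the preceding odd size by at most a constant factor. For a light topic with many rare attributes, it gives no improvement at all in the limit.

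**THEOREM 3.** *Fix $s\in(0,1)$, $w>0$ and an integer $t\ge0$. Consider a sequence of single topics with probability $s$, weight $w$ and $\max_Aq_A\to0$. Then $D_{2t+1}$ and $D_{2t+2}$ converge to the same positive limit, and $\mathrm{KL}(\hat P_{2t+2}\|\hat P_{2t+1})\to0$.*

PROOF. Let $p_n=e^{-w}w^n/n!$, $\rho=1-s+se^{-w}$ and $B_\infty=\ln(\rho e^w/s)>0$. Along the sequence, $\mu(N=n)\to p_n$, $P(\emptyset)\to\rho$ and $B\to B_\infty$. For a real function $G$ on the nonnegative integers, put
$$J_\infty(G)=\rho\,\Phi(G(0)-B_\infty)+s\sum_{n\ge1}p_n\Phi(G(n)).$$
Let $d_r$ be the infimum of $J_\infty$ over polynomials of degree at most $r$. It is attained: $J_\infty$ is lower semicontinuous, and a bound on it bounds $G(0),\dots,G(r)$. It is positive, since no polynomial vanishes at all $n\ge1$ and equals $B_\infty$ at 0.

*Step 1: $D_r\to d_r$.* Let $G$ attain $d_r$. Since $\mu(N=n)\le w^n/n!$, dominated convergence gives $J(G(N))\to d_r$. Hence $\limsup D_r\le d_r$.

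Conversely, let $f$ attain $D_r$ in Lemma 2, and let $\kappa_n$ be $\mu$ conditioned on $N=n$. Since $|y|\le\Phi(y)+2$, the quantity $E_{\kappa_n}|f|$ stays bounded for each $n$. Pass to a subsequence along which $D_r$ tends to its lower limit and $E_{\kappa_n}f$ converges to some $G(n)$ for every $n$. Jensen's inequality and Fatou's lemma give $\liminf D_r\ge J_\infty(G)$. It remains to show that $G$ is a polynomial of degree at most $r$.

Fix $R>r$. For $n\le R$, let $\kappa_n'$ be the law of a uniformly random $n$-subset of a set drawn from $\kappa_R$. Then $E_{\kappa'_n}f$ is a polynomial in $n$ of degree at most $r$, because $E_{\kappa_n'}x^S$ is a constant multiple of $\binom n{|S|}$.

Let $e_j(W)$ be the $j$th elementary symmetric function of the numbers $q_A/(1-q_A)$, $A\in W$. For $|x|=n$,
$$\frac{\kappa'_n(x)}{\kappa_n(x)}=\frac{e_{R-n}(U\setminus x)\,e_n(U)}{\binom Rn\,e_R(U)}.$$
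This tends to 1 uniformly in $x$, because $e_j(W)\to w^j/j!$ uniformly over sets $W$ that omit at most $R$ attributes. As $E_{\kappa_n}|f|$ is bounded, $E_{\kappa'_n}f\to G(n)$. Thus the differences of $G$ of order $r+1$ vanish on $\{0,\dots,R\}$, for every $R$.

*Step 2: $d_{2t+2}=d_{2t+1}$.* Let $G$ attain $d_{2t+2}$, and suppose that its degree is exactly $2t+2$. Its leading coefficient is negative, since $J_\infty(G)<\infty$. So $J_\infty$ is finite and differentiable near $G$. For every polynomial $K$ of degree at most $2t+2$ we therefore have
$$\rho\,(e^{G(0)-B_\infty}-1)K(0)+s\sum_{n\ge1}p_n(e^{G(n)}-1)K(n)=0. \tag{4}$$

Take $K=G$. The sum in (4) is positive, so the first term is negative. This forces $0<G(0)<B_\infty$. As $G$ has even degree and negative leading coefficient, it then has a root $-a<0$.

Now take $K(n)=nG(n)/(n+a)$. This polynomial vanishes at 0 and has the sign of $G$ at every $n\ge1$. The left side of (4) is then positive, a contradiction.

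Finally, (1) gives $\mathrm{KL}(\hat P_{2t+2}\|\hat P_{2t+1})=D_{2t+1}-D_{2t+2}\to0$. □

The case $t=0$ is worth stating separately. The pair frequencies determine the topic completely, yet the maximum entropy distribution fitted to them approaches the independence model in total variation.

## 5. DEPENDENT AND OVERLAPPING TOPICS

### 5.1 Varying topic probabilities

Let $\pi$ be the law of $Z$. Write $D_r(\pi)$ for the error of the maximum entropy method applied to $Z$ itself, with all sets of at most $r$ topics.

**THEOREM 4.** *Fix $k$ and a law $\pi$ with full support. Consider 0-separable varying-probability models with topic law $\pi$, attribute probabilities at most $1-\eta$, and $\min_iw_i\to\infty$. Then $D_r\to\infty$ for $r\le4$, and $D_r\to D_r(\pi)$ for $r\ge5$.*

PROOF. Let $r\le4$, and condition on the attributes outside $U_1$. Under $P$, the attributes in $U_1$ then form a single topic whose probability lies between $\min_z\pi(z)$ and $1-\min_z\pi(z)$. Under $\hat P_r$, their conditional log-probability has degree at most $r$. The chain rule and Theorem 1 show that $D_r$ is at least a constant multiple of $\ln w_1$, where the constant now also depends on $\pi$.

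Let $r\ge5$, and let $\mu_i$ be the product distribution of topic $i$. Let $P'$ be the row distribution obtained by replacing $\pi$ with its maximum entropy distribution $\hat\pi_r$. Then $P'$ and $P$ agree on all frequencies of size at most $r$. Under both,
$$H(x)=H(Z)+\sum_i\Pr(Z_i=1)H(\mu_i)-H(Z\mid x).$$
The middle term is the same for both. The last term tends to 0, since an active topic leaves its attributes empty with probability at most $e^{-w_i}$. Therefore $D_r\ge H(P')-H(P)=D_r(\pi)-o(1)$.

For the upper bound, let $P^\circ$ be the model with the same attribute probabilities and independent topics of probability $1/2$. Let $Q^\circ$ be its maximum entropy distribution for size 5. By Theorem 1, $\mathrm{KL}(P^\circ\|Q^\circ)\to0$.

Write $\ln\hat\pi_r$ as a multilinear polynomial $\xi$ of degree at most $r$. Choose $K$ such that $|\xi(u)|\le K(1+\sum_iu_i^r)$ on $[0,\infty)^k$, and put
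$$\tilde\xi(u)=\xi(u)-(K+1)\sum_iu_i^{r-2}(u_i-1)^2.$$
This polynomial has degree at most $r$, agrees with $\xi$ on $\{0,1\}^k$, and is bounded above on $[0,\infty)^k$.

Set $u_i=|x\cap U_i|/w_i$ and $Q=Q^\circ e^{\tilde\xi(u)}/\Gamma$, where $\Gamma$ normalizes. Then
$$D_r\le\mathrm{KL}(P\|Q)=\mathrm{KL}(P\|P^\circ)+E_P\ln\frac{P^\circ}{Q^\circ}-E_P\tilde\xi(u)+\ln\Gamma.$$
We treat the four terms in turn.

1. By data processing, the first term is at most $k\ln2-H(\pi)$.
2. The second tends to 0. Indeed, $P\le2^kP^\circ$, and $E_{P^\circ}|\ln(P^\circ/Q^\circ)|\le\mathrm{KL}(P^\circ\|Q^\circ)+2\,\mathrm{TV}(P^\circ,Q^\circ)$.
3. Under $P$, all moments of $u-Z$ tend to 0. So the third term tends to $-E_\pi\xi=H(\pi)+D_r(\pi)$.
4. Under $Q^\circ$, the vector $u$ converges in law to the uniform distribution on $\{0,1\}^k$. As $e^{\tilde\xi}$ is bounded and continuous, $\Gamma\to2^{-k}$.

Adding the terms gives $\limsup D_r\le D_r(\pi)$. □

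### 5.2 Overlapping topics

We return to independent topics and allow overlap. Take a $k$-topic model on $n$ attributes, with $q\in(0,1)^{k\times n}$ and all $s_i\in(0,1)$. Make its topics heavy by replacing every attribute with $m$ conditionally independent copies. This preserves $\varepsilon$-separability. Let
$$d=\min\Bigl\{j:\binom{n+j}j\ge2^k\Bigr\}.$$
In this subsection, constants may depend on everything except $m$.

**THEOREM 5.** *For almost every $q$ and every choice of the $s_i$, the following hold as $m\to\infty$.*

*(a) If $r<d$, then $\liminf D_r/m>0$.*

*(b) If $r\ge8d+1$, then $D_r\to0$.*

PROOF. Put $u_{iA}=1-q(i,A)$ and $v_A(z)=\prod_{i:z_i=1}u_{iA}$. Given $Z=z$, the row has a product distribution $P_z$ in which each copy of $A$ is absent with probability $v_A(z)$. Its entropy is $mH_z$, where $H_z=\sum_Ah(v_A(z))$. We write $v(z)^\alpha$ for monomials in the $n$ coordinates of $v(z)$.

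(a) There are fewer than $2^k$ exponents $\alpha$ with $|\alpha|\le r$. So there are polynomials $c_z(u)$, not all zero, such that
$$\sum_zc_z(u)\,v(z)^\alpha=0\qquad\text{for all }|\alpha|\le r. \tag{5}$$
In particular $\sum_zc_z=0$, so $c_{z^*}\not\equiv0$ for some $z^*\ne0$.

We claim that the analytic function $\Psi(u)=\sum_zc_z(u)H_z(u)$ is not identically zero. It is a combination, with polynomial coefficients, of the logarithms of the distinct irreducible polynomials $u_{iA}$ and $1-v_A(z)$, $z\ne0$. Fix $A$. Continue $\Psi$ analytically along a complex loop that winds once around the hypersurface $v_A(z^*)=1$ and around none of the others. This changes $\Psi$ by $\pm2\pi\sqrt{-1}\,c_{z^*}(1-v_A(z^*))$, which is not identically zero. The claim follows, and so $\Psi(u)\ne0$ for almost every $u$.

For such $u$, choose a small $\delta$ with $\delta\Psi>0$ such that $\pi'=\pi+\delta c$ is a probability distribution. The frequency under $P_z$ of a set of size at most $r$ is a polynomial of degree at most $r$ in $v(z)$. By (5), $P'=\sum_z\pi'(z)P_z$ therefore has the same such frequencies as $P$. Hence
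$$D_r\ge H(P')-H(P)\ge m\sum_z\pi'(z)H_z-m\sum_z\pi(z)H_z-k\ln2=m\delta\Psi-k\ln2.$$

(b) We first show that the matrix $(v(z)^\alpha)_{z,\,|\alpha|\le d}$ has rank $2^k$ for almost every $u$. Its minors are polynomials in $u$, so one example suffices. Number the attributes $1,\dots,n$, and take $u_{iA}=\exp(-2^i(d+1)^A)$. The entries become $\exp(-a_zb_\alpha)$, with distinct numbers $a_z$ and distinct numbers $b_\alpha$. Such a generalized Vandermonde matrix has maximal rank.

Consequently there are polynomials $I_z$ of degree at most $d$ with $I_z(v(z'))=1_{z=z'}$. Replacing $I_0$ by $1-\sum_{z\ne0}I_z$, we may assume that $\sum_zI_z\equiv1$.

Next, put
$$\chi(y)=140\int_0^ya^3(1-a)^3\,da+Ky^4(1-y)^4.$$
This polynomial has degree 8. Both $\chi$ at 0 and $\chi-1$ at 1 vanish to order at least four. The integral is nonnegative for $y\le1$. For large $K$ we have $\chi\ge1$ on $[2^{-k},\infty)$, because one minus the integral, divided by $y^4(1-y)^4$, is bounded on that interval. Thus $\chi\ge0$ everywhere.

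Let $y_A(x)$ be the fraction of the copies of $A$ that are absent from $x$. Put $\tilde P_z=P_z$ for $z\ne0$, and let $\tilde P_0$ contain each copy independently with probability $m^{-2}$. The functions $\ell_z=\ln(\pi(z)\tilde P_z)$ are affine in the row, and $-O(m\ln m)\le\ell_z\le0$. Define
$$f=\sum_z\chi(I_z(y))\,\ell_z,$$
which has degree at most $8d+1$.

At every row, some $I_z(y)$ is at least $2^{-k}$. Since $\chi\geq0$ and all $\ell_z\le0$, it follows that $f\le\max_z\ell_z$. Hence $\sum_xe^{f(x)}\le1$, and $D_r\le-H(P)-E_Pf$.

Given $Z=z'$, we have
$$|\chi(I_z(y))-1_{z=z'}|=O(\|y-v(z')\|^4),$$
and the right side has expectation $O(m^{-2})$. Therefore
$$E_Pf=E\,\ell_Z(x)+O\Bigl(\frac{\ln m}m\Bigr)=-H(Z,x)+O\Bigl(\frac{\ln m}m\Bigr).$$
We obtain $D_r\le H(Z\mid x)+o(1)$. This tends to 0, because the points $v(z)$ are distinct and $y\to v(Z)$ in probability. □

For $n=k$ we have $k/4<d\le k$. Indeed, $\binom{2k}k\ge2^k$, while $\binom{k+j}j\le(5e)^{k/4}<2^k$ for $j\le k/4$. For every $\varepsilon>0$, the $\varepsilon$-separable matrices contain a nonempty open subset of $(0,1)^{k\times k}$. So the required size is five at $\varepsilon=0$, but can be linear in $k$ for every positive $\varepsilon$. The theorem gives no bound on how large $m$ must be before this difference appears.

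## 6. RELATED WORK

The models and the motivating experiment come from Bingham, Mannila and Seppänen [5]. The use of maximum entropy to answer queries from frequent sets is due to Pavlov, Mannila and Smyth [13]. Topic models of this kind are also known as noisy-OR networks. Under suitable structural assumptions, their parameters can be learned from low-order statistics [2, 7]. Those algorithms are told the form of the model, whereas the method studied here is not.

The closest earlier work that we know of is in neuroscience. Barreiro et al. [3] examine a circuit with binary common input, which is a single topic with equal attribute probabilities. They measure the error of the pairwise maximum entropy model, analytically for three cells and numerically for larger populations. Roudi et al. [17] show that the success of pairwise models on small systems need not carry over to large ones. Rostami et al. [16] find that pairwise fits develop a spurious mode of high activity. Rare, very long rows of this kind give an intuitive explanation for the case $t=0$ of Theorem 3. These papers concern pairwise models, and they do not determine which larger order is sufficient.

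Shimazaki et al. [18] add the indicator of the empty row to a log-linear model, and note that it expands into interactions of all orders with alternating signs. That indicator is the function we approximate. Amari et al. [1] show that interactions of all orders are needed when the limiting fraction of ones is spread over an interval; see also [15]. For a topic, that limit has only two values, and we show that a fixed order is enough.

Barron and Sheu [4] give rates for approximating a fixed smooth density by exponential families of growing dimension. Here the degree is fixed and the target changes. The failure of a highest even moment to constrain an entropy maximizer is known in continuous moment problems [8], and Step 2 of Theorem 3 is an instance of this phenomenon.

Our proofs use several standard tools. The reduction to one variable is a form of the symmetrization of Minsky and Papert [10]. Polynomial approximation of the indicator of the empty set underlies approximate inclusion–exclusion [9]. There the error is uniform, while here it is measured on typical rows, subject to a one-sided bound elsewhere. We have also used Maurey's sampling argument [14] and hypercontractivity [11].

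## 7. CONCLUSIONS

We have determined which itemsets the maximum entropy method needs in order to reproduce a fixed number of heavy, regular, disjoint topics. It needs sets of size five. When the attributes are not rare, slightly more than $(m\ln m)^2$ of them are necessary and sufficient among sets of bounded size. Even sizes do not improve the order of the error, and for light topics with rare attributes they do not change its limit. Dependence between the topics adds only the error that the method would make on the topics themselves. Overlap, in contrast, can make the required size grow with the number of topics.

Several questions remain. We have not optimized the constants or run experiments, so we do not know at what weight size five begins to pay off in practice. The lower bound in Theorem 2 assumes bounded size, and sets of logarithmic size might do better. The factor of about eight in Theorem 5 is probably not needed. It would also be useful to know how small the overlap must be, relative to the weights, for size five to remain sufficient.

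## 8. REFERENCES

[1] S. Amari, H. Nakahara, S. Wu, and Y. Sakai. Synchronous firing and higher-order interactions in neuron pool. *Neural Computation*, 15(1):127–142, 2003.

[2] S. Arora, R. Ge, T. Ma, and A. Risteski. Provable learning of noisy-OR networks. In *STOC 2017*, 2017.

[3] A. K. Barreiro, J. Gjorgjieva, F. Rieke, and E. Shea-Brown. When do microcircuits produce beyond-pairwise correlations? *Frontiers in Computational Neuroscience*, 8:10, 2014. arXiv:1011.2797.

[4] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19(3):1347–1369, 1991.

[5] E. Bingham, H. Mannila, and J. K. Seppänen. Topics in 0-1 data. In *KDD 2002*, pages 450–455, 2002.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[7] Y. Jernite, Y. Halpern, and D. Sontag. Discovering hidden variables in noisy-OR networks using quartet tests. In *NIPS 2013*, 2013.

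[8] M. Junk. Domain of definition of Levermore's five-moment system. *Journal of Statistical Physics*, 93:1143–1167, 1998.

[9] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

[10] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] C. H. Papadimitriou, P. Raghavan, H. Tamaki, and S. Vempala. Latent semantic indexing: A probabilistic analysis. In *PODS '98*, pages 159–168, 1998.

[13] D. Pavlov, H. Mannila, and P. Smyth. Probabilistic models for query approximation with large sparse binary datasets. In *UAI 2000*, 2000.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

[15] U. Rodríguez-Domínguez and H. Shimazaki. Modeling higher-order interactions in sparse and heavy-tailed neural population activity. arXiv:2308.13257.

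[16] V. Rostami, P. G. L. Porta Mana, and M. Helias. Pairwise maximum-entropy models and their Glauber dynamics: bimodality, bistability, non-ergodicity problems, and their elimination via inhibition. arXiv:1605.04740, 2016.

[17] Y. Roudi, S. Nirenberg, and P. E. Latham. Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't. *PLoS Computational Biology*, 5(5):e1000380, 2009.

[18] H. Shimazaki, K. Sadeghi, T. Ishikawa, Y. Ikegaya, and T. Toyoizumi. Simultaneous silence organizes structured higher-order interactions in neural populations. *Scientific Reports*, 5:9821, 2015.
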